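# Large System Analysis of Data-Aided Box-Relaxation in Correlated Massive MIMO: The Optimal Error Rate and How Much Energy the Pilots Need

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pilot and data powers in massive MIMO are usually balanced for a decoder that treats the pilot-based channel estimate as final. We ask what the right balance is when the receiver is unrestricted. We consider BPSK signaling with receive correlation, and let the antenna numbers and the block length grow proportionally. Above a constant signal-to-noise ratio (SNR) $\rho$, we determine the smallest bit error rate (BER) of any receiver up to a factor $1+e^{-c\rho}+o(1)$. We also find the limiting optimal probability of decoding a whole block correctly. Both are attained in polynomial time by box-relaxation, interference cancellation and one round of channel re-estimation. The optimal high-SNR power allocation follows in closed form and does not depend on the correlation. It has a phase transition: the pilots should receive a vanishing share of the energy exactly when there are at least $(3+\sqrt5)/2$ data slots per transmit antenna.

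## I. Introduction

A massive multiple-input multiple-output (MIMO) receiver has to learn its channel, and energy spent on pilots is taken from the data. Hassibi and Hochwald [2] optimized this trade-off for a capacity bound. Alrashdi [1] optimized it for the BER of the box-relaxation optimization (BRO) decoder under receive correlation, and found numerically that about 55% of the energy should go to the data over a wide range of correlations.

In both works the channel is estimated from the pilots alone. However, all slots of a block share one estimation error, and the BRO decisions carry information about it. This leads to our question. *Is the optimal allocation of [1] a property of the channel or of the decoder? What is it for the best possible receiver, and can box-relaxation reach that receiver?*

For a known iid channel, the BER of the BRO was found in [3] and the Poisson law of its errors in [4]. The maximum-likelihood threshold for exact recovery was recently reached in polynomial time [5].

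For an unknown channel, data-aided estimation is well established [6], and its effect on achievable rates is studied in [7]. The estimation error given known random symbols goes back to Evans and Tse [8]. Joint receivers have been analyzed with the non-rigorous replica method [9]–[11], and [10] argues on that basis that very little pilot information is preferable. With all dimensions proportional, this is an extensive-rank matrix factorization problem, for which the usual mean-field equations have been argued to be inexact [12]. The sharp rigorous error results that we know of concern a single transmitter, where the problem is a two-component Gaussian mixture [13], [14]. The latter paper treats the critical window and compares blind and pilot-based detection.

In this work, we answer the question for proportionally many transmitters and any well-conditioned receive correlation. We show that a data-aided BRO decodes each bit essentially as well as a receiver that is told all the other bits of the block. This gives the optimal BER, the optimal block error probability and the optimal allocation.

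The decoder combines multistage cancellation [15] with leave-one-out refinement, as used in community detection [16]. The main difficulty is that, at fixed SNR, a constant fraction of the decisions fed back to the channel estimator is wrong. We prove that these errors form a matrix of small *operator* norm. The proof uses Gaussian isoperimetry and a split into sparse and spread vectors in the spirit of [17].

Section II gives the model and the decoder, Section III the results, and Section IV numerical values. The proofs are in Section V, and Section VI concludes.

## II. System Model

We use the model of [1]. There are $n$ transmit and $m$ receive antennas. The channel is $A=R^{1/2}H$, where $H$ has iid $\mathcal N(0,1)$ entries and $R$ is known. After a rotation at the receiver, $R=\mathrm{diag}(r_1,\dots,r_m)$.

A block has $T=T_p+T_d$ slots. The first $T_p\ge n$ carry orthogonal pilots of power $\rho_p$. The others carry the columns $x_t$ of a uniformly random $X\in\{\pm1\}^{n\times T_d}$ at power $\rho_d$. The average power is $\rho$, and the data receive a fraction $\alpha$ of the energy:
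$$\rho_dT_d=\alpha\rho T,\qquad \rho_pT_p=(1-\alpha)\rho T .$$
Put $\tau=T/n$, $\tau_d=T_d/n$, $B=A/\sqrt n$, $\sigma^2=1/\rho_d$ and $\eta=\tau_d(1-\alpha)/\alpha$. After correlating with the pilots and rescaling, the observations are
$$Y_0=\sqrt{\eta n}\,B+\sigma Z_0,\qquad y_t=Bx_t+\sigma z_t\quad(1\le t\le T_d), \tag{1}$$
where all noise entries are iid $\mathcal N(0,1)$.

### A. Channel Estimation

Let $\lambda_j=\eta+\sigma^2/r_j$. Given a set $S$ of data slots with labels $u_s$, we estimate $B$ by the matrix whose $j$th row is
$$\Big(\sqrt{\eta n}\,[Y_0]_{j\cdot}+\sum_{s\in S}y_{js}u_s^\top\Big)\Big(n\lambda_jI+\sum_{s\in S}u_su_s^\top\Big)^{-1}. \tag{2}$$
For $S=\emptyset$ this is the pilot-based LMMSE estimate, denoted $D_0$.

For $\lambda>0$, let $g(\lambda)$ be the positive solution of
$$\lambda g+\frac{\tau_d\,g}{1+g}=1. \tag{3}$$
With $g_j=g(\lambda_j)$, define the effective SNR and a weight matrix by
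$$\Gamma=\frac1n\sum_{j=1}^m\frac{\rho_dr_j-g_j}{1+g_j},\qquad \Omega=\mathrm{diag}\Big(\frac{\rho_d}{\Gamma(1+g_j)}\Big). \tag{4}$$
The pilot-only versions $\Gamma_0$ and $\Omega_0$ use $g_j=1/\lambda_j$ instead.

### B. Symbol Detection via Data-Aided BRO

Let $N=\lceil\log_2n\rceil$ and let $\psi(v)=\max(-1,\min(1,2v))$ act entrywise. The data-aided BRO (DA-BRO) performs each of the following steps for all $t$.

1. Compute $\hat x_t\in\arg\min_{u\in[-1,1]^n}\|y_t-D_0u\|$ and $x_t^{(1)}=\mathrm{sign}(\hat x_t)$. This is the decoder of [1].
2. Starting from $x_t^{(1)}$, repeat $u\leftarrow\psi\big(u+D_0^\top\Omega_0(y_t-D_0u)\big)$ $N$ times. Call the result $x_t^{(2)}$.
3. Form $D_t$ by (2) from all slots $s\ne t$, with labels $x_s^{(2)}$. Starting from $x_t^{(2)}$, repeat $u\leftarrow\mathrm{sign}\big(u+D_t^\top\Omega(y_t-D_tu)\big)$ $N$ times and output the result.

The cost is $T_d$ convex quadratic programs and polynomially many matrix operations.

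We use two metrics. The BER is the expected fraction of wrong entries of $X$, and $\mathrm{BER}^*$ is its minimum over all functions of the observations (1). Likewise, $P^*$ is the largest achievable probability of recovering all of $X$.

## III. Large System Analysis and Power Optimization

### A. Large System Error Analysis

**Assumption 1.** As $n\to\infty$, $m/n\to\beta\in(1/2,\infty)$, while $\tau$, $\tau_d>0$ and $\alpha\in(0,1)$ are fixed.

**Assumption 2.** For a constant $K$, we have $1/K\le r_j\le K$ and $1/K\le\rho\le K\log^2n$. The power $\rho$ may depend on $n$.

Positive constants $c,C,\rho_0$ depend only on $\beta,\tau,\tau_d,\alpha,K$. We write $Q$ for the standard normal tail function.

**Theorem 1 (Optimal BER).** *For all large $n$,*
$$\mathrm{BER}^*\ge(1-n^{-c})\,Q(\sqrt\Gamma).$$
*If $\rho\ge\rho_0$, then also*
$$\mathrm{BER}_{\text{DA-BRO}}\le(1+e^{-c\rho}+n^{-c})\,Q(\sqrt\Gamma).$$

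**Theorem 2 (Optimal block recovery).** *If $nT_d\,Q(\sqrt\Gamma)\to\nu\in[0,\infty]$, then $P^*\to e^{-\nu}$. If $\nu<\infty$, the number of bit errors of the DA-BRO in the block converges in law to $\mathrm{Poisson}(\nu)$, so the DA-BRO attains this limit.*

Both theorems are proved in Section V. The block transition occurs at $\Gamma=4\log n-\log\log n+O(1)$.

**Remark 1.** Call a receiver *pilot-only* if it decides $x_t$ from $(Y_0,y_t)$, as the BRO does. Theorem 1 holds for this class with $\Gamma_0$ in place of $\Gamma$, if Step 3 uses $D_0$ and $\Omega_0$. The proof is the same, with $S=\emptyset$ throughout.

### B. Optimal Power Allocation

We now let $\alpha$ vary. Let $\theta=\frac1n\mathrm{tr}R$, let $\varphi=(1+\sqrt5)/2$, and set
$$(\alpha_*,J_*)=\begin{cases}\Big(\dfrac{\tau_d+\sqrt{\tau_d}}{1+2\sqrt{\tau_d}},\ \ 1+2\sqrt{\tau_d}\Big),&\tau_d<\varphi^2,\\[3mm]\Big(1,\ \ \dfrac{\tau_d^2}{\tau_d-1}\Big),&\tau_d\ge\varphi^2.\end{cases}$$

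**Theorem 3 (Optimal allocation).**

*(a) If $\rho\to\infty$, then*
$$\inf_\alpha\mathrm{BER}^*=\exp\Big(-(1+o(1))\frac{\theta\tau\rho}{2J_*}\Big).$$
*Every sequence of allocations in $[0,1]$ that attains this exponent converges to $\alpha_*$.*

*(b) Let $\rho_*=4J_*\log n/(\theta\tau)$ and fix $v\in(0,1)$. If $\rho\le(1-v)\rho_*$, then $P^*\to0$ for every sequence of allocations. If $\rho\ge(1+v)\rho_*$, then for some fixed $\alpha\in(0,1)$ the DA-BRO recovers $X$ with probability tending to one.*

**Remark 2.** The value $\alpha_*=1$ is a limit. At $\alpha=1$ exactly, the signs of the rows of $X$ cannot be identified.

**Remark 3.** For pilot-only receivers, part (a) holds with $(1+\sqrt{\tau_d})^2$ in place of $J_*$ and $\alpha_0=\sqrt{\tau_d}/(1+\sqrt{\tau_d})$ in place of $\alpha_*$. This is the high-SNR allocation of [2].

## IV. Numerical Results

The table evaluates the closed forms above; it is not a simulation. The saving is the high-SNR power ratio $(1+\sqrt{\tau_d})^2/J_*$ between the best pilot-only receiver and the DA-BRO, each at its own best allocation.

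| $\tau_d$ | 0.5 | 1 | 1.5 | 2 | $\varphi^2$ | 4 | 9 |
|---|---|---|---|---|---|---|---|
| $\alpha_0$ | 0.41 | 0.50 | 0.55 | 0.59 | 0.62 | 0.67 | 0.75 |
| $\alpha_*$ | 0.50 | 0.67 | 0.79 | 0.89 | 1 | 1 | 1 |
| Saving (dB) | 0.82 | 1.25 | 1.57 | 1.83 | 2.09 | 2.27 | 1.99 |

The simulations of [1] use $n=T_p=400$ and $T=1000$, so $\tau_d=1.5$. Then $\alpha_0\approx0.55$ for every correlation, which is the value reported there. (The captions of its allocation figures list $n=500$, for which $\alpha_0=1/2$.) For the same block, the optimal receiver gives the pilots 21% of the energy rather than 45%. The saving is largest at $\tau_d=4$, where it equals $27/16$.

## V. Proofs

### A. Technical Tools

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-n^c}$ for large $n$. Polynomially many such events may be intersected.

Since $g_j\le1/\lambda_j\le1/\eta$, we have $c\rho\le\Gamma\le C\rho$ and $cI\preceq\Omega\preceq CI$, and the same holds for $\Gamma_0,\Omega_0$. Since $\rho\le K\log^2n$, the quantity $e^{-n^c}$ is negligible against any fixed power of $Q(\sqrt\Gamma)/n$. The normal hazard rate at $x\ge0$ is at most $1+x$, so
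$$Q\big((1+v)\sqrt\Gamma\big)=Q(\sqrt\Gamma)\,e^{O(\rho|v|)}\qquad(|v|\le1). \tag{5}$$

We use the Hoeffding, Bernstein and Hanson–Wright inequalities, Gaussian concentration, and the standard net bounds for random matrices [18]. We also use two further facts.

* **Gaussian isoperimetry** [18]. If $\omega$ is a standard Gaussian vector and $\mathbb P(\omega\in\mathcal A)\ge1/2$, then $\mathbb P(\mathrm{dist}(\omega,\mathcal A)\ge v)\le e^{-v^2/2}$.
* **Gordon's inequality** [19], applied to a fixed orthant $\mathcal C\subset\mathbb R^n$. If $H$ is an $m\times n$ standard Gaussian matrix, then with probability at least $1-e^{-v^2/2}$, every unit $e\in\mathcal C$ has $\|He\|\ge\sqrt{m-1}-\sqrt{n/2}-v$.

For matrices, $\|\cdot\|$ is the operator norm. We write $\|M\|_{[k]}$ for the largest operator norm of a principal submatrix of size at most $k$, and $\|e\|_0$ for the number of nonzero entries of $e$.

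### B. The Genie-Aided Receiver

Let $S$ be empty or omit a bounded number of slots. Let $D^S$ be the estimate (2) with the true labels, and put
$$G_j=\Big(n\lambda_jI+\sum_{s\in S}x_sx_s^\top\Big)^{-1}.$$
Given $X$, the matrix $D^S$ is the posterior mean of $B$ based on $Y_0$ and $(y_s)_{s\in S}$. Hence, given $X$, the error $B-D^S$ is independent of those observations and has independent rows $\mathcal N(0,\sigma^2G_j)$. The rows of $D^S$ are independent $\mathcal N(0,\frac{r_j}nI-\sigma^2G_j)$. The estimates we need for $G_j$ are in Lemma 5 in the Appendix.

**Lemma 1.** *Let $D=D^S$ and $M=I-D^\top\Omega D$, using the pilot-only quantities if $S=\emptyset$. The following hold w.o.p.*

*(a) $\|D\|\le C$, and $\|M\|_{[k]}\le C\sqrt{(k/n)\log(en/k)}$ for $\sqrt n\le k\le n$. In particular, all entries of $M$ are $O(n^{-1/5})$.*

*(b) Let $t\notin S$ and $w=y_t-Dx_t$. Then $\|w\|\le C\sigma\sqrt n$. If $\rho\ge\rho_0$, at most $\varepsilon n/2$ entries of $D^\top\Omega w$ exceed $1/4$ in modulus, where*
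$$\varepsilon=\max(e^{-c_0\rho},n^{-1/2})$$
*and $c_0>0$ is a constant.*

*Proof.* (a) The rows of $D$ have conditional covariance at most $(K/n)I$, which gives $\|D\|\le C$. Fix a unit vector $u$. Given $X$, the form $u^\top D^\top\Omega Du$ is a sum of independent terms of sub-exponential norm $O(1/n)$, with mean
$$\frac1n\sum_j\Omega_{jj}\big(r_j-\sigma^2\,n\,u^\top G_ju\big).$$
By (4), this mean equals $1$ when each $nu^\top G_ju$ is replaced by $g_j$. Lemma 5 and Bernstein's inequality therefore give
$$\mathbb P(|u^\top Mu|>Cv)\le Cme^{-cnv^2}\qquad(n^{-1/2}\le v\le1).$$
Take a union bound over $1/4$-nets of the unit spheres of all $k$-element supports, which have at most $(9en/k)^k$ points in total. Choose $v$ to be a large multiple of $\sqrt{(k/n)\log(en/k)}$. If this exceeds $1$, use $\|D\|\le C$ instead.

(b) Given $X$, the vector $w$ is independent of $D$ and has independent centered Gaussian entries of variance at most $C\sigma^2$. This bounds $\|w\|$. Given $X$ and such a $w$, the vector $D^\top\Omega w$ is centered Gaussian with covariance at most $C\sigma^2I$. Its distance from $[-\frac18,\frac18]^n$ thus has mean at most $\sqrt n\,e^{-c_0\rho}$, and w.o.p. it exceeds its mean by at most $n^{1/5}$. The number of entries above $1/4$ in modulus is then at most $64(\sqrt ne^{-c_0\rho}+n^{1/5})^2\le\varepsilon n/2$. ∎

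Let $D_t^\circ$ be $D^S$ for $S=\{s:s\ne t\}$, and define
$$w_t=y_t-D_t^\circ x_t,\qquad \xi_t^\circ=D_t^{\circ\top}\Omega w_t,\qquad \zeta_{it}=-x_{it}\xi_{it}^\circ .$$
Let $L_{it}$ be the log-likelihood of $X$ with bit $(i,t)$ flipped, minus that of $X$, with the channel integrated out.

**Lemma 2.** *(a) W.o.p., $L_{it}=2\Gamma\big(\zeta_{it}-1+O(n^{-1/5})\big)$.*

*(b) Fix $\ell$. Uniformly over sets of $\ell$ distinct positions $(i,t)$ and over $|v|\le1/2$,*
$$\mathbb P(\zeta_{it}>1+v\text{ at all }\ell\text{ positions})=Q(\sqrt\Gamma)^\ell\,e^{O(\rho|v|+\rho n^{-1/5})}.$$

*Proof.* (a) Write $D=D_t^\circ$ and $w=w_t$. The law of the observations outside slot $t$ does not involve $x_t$. Given them and $X$, the vector $y_t$ is $\mathcal N(Dx_t,\mathrm{diag}(s_j))$, where $s_j=\sigma^2(1+x_t^\top G_jx_t)$. Let $s_j'$ be the variances after the flip, and put $\kappa_j=s_j/s_j'-1$. Then
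$$L_{it}=\frac12\sum_j\Big[\log(1+\kappa_j)-\kappa_j\frac{w_j^2}{s_j}\Big]-2x_{it}\sum_j\frac{D_{ji}w_j}{s_j'}-2\sum_j\frac{D_{ji}^2}{s_j'}.$$
The flip changes $x_t^\top G_jx_t$ by $-4x_{it}(G_jx_t)_i+4(G_j)_{ii}$. By Lemma 5, w.o.p. $\kappa_j=O(n^{-0.9})$ and $1/s_j'=\Gamma\Omega_{jj}(1+O(n^{-0.4}))$.

Given $(X,D)$, the variables $w_j/\sqrt{s_j}$ are iid standard normal. Hence w.o.p. the first term is $O(n^{-0.3})$ and the second is $2\Gamma(\zeta_{it}+O(n^{-0.3}))$. By Lemma 1(a), the third is $-2\Gamma(1+O(n^{-1/5}))$.

(b) Let $\mathcal T$ be the set of slots involved. Take $S=\mathcal T^c$, $D=D^S$, $\tilde w_t=y_t-Dx_t$ and $\tilde\xi_t=D^\top\Omega\tilde w_t$. Given $(X,D)$, the vectors $(\tilde w_{jt})_{t\in\mathcal T}$ are centered Gaussian and independent over $j$. W.o.p. their covariances satisfy
$$\sigma^2(I+X_{\mathcal T}^\top G_jX_{\mathcal T})=\sigma^2\big((1+g_j)I+O(n^{-0.4})\big).$$
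Note that $\sigma^2\Omega_{jj}(1+g_j)=1/\Gamma$. By Lemma 1(a), the $\ell$ variables $-x_{it}\tilde\xi_{it}$ are therefore conditionally centered Gaussian with covariance $\Gamma^{-1}(I+O(n^{-1/5}))$. Up to factors $1+O(n^{-1/5})$, their density lies between those of $\mathcal N(0,\Gamma^{-1}(1\pm Cn^{-1/5})I)$.

By (5), it now suffices to show that $\xi_{it}^\circ-\tilde\xi_{it}=O(n^{-0.3})$ w.o.p. Put $\mathcal T'=\mathcal T\setminus\{t\}$. Gaussian conditioning shows that row $j$ of $D_t^\circ-D$ equals
$$\tilde w_{j,\mathcal T'}\,(I+X_{\mathcal T'}^\top G_jX_{\mathcal T'})^{-1}X_{\mathcal T'}^\top G_j .$$
Consequently
$$(D_t^\circ-D)_{ji}=\sum_{s\in\mathcal T'}a_{js}\tilde w_{js},\qquad w_{jt}-\tilde w_{jt}=\sum_{s\in\mathcal T'}b_{js}\tilde w_{js}.$$
The coefficients depend only on $X$, and Lemma 5 gives $a_{js}=O(n^{-0.9})$ and $b_{js}=O(n^{-0.4})$ w.o.p. Now write
$$\xi_{it}^\circ-\tilde\xi_{it}=\big[D^\top\Omega(w_t-\tilde w_t)\big]_i+\big[(D_t^\circ-D)^\top\Omega w_t\big]_i .$$
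The first term is centered Gaussian given $(X,D)$. The second is centered Gaussian given $X$ and the observations outside slot $t$. W.o.p. both conditional standard deviations are $O(n^{-0.4})$, which proves the claim. ∎

### C. Analysis of the Decoder

From now on $\rho\ge\rho_0$. By enlarging $\rho_0$ and $n$, we can make $\sigma$ and $\varepsilon$ smaller than any required constant. The next lemma is deterministic.

**Lemma 3.** *Let $x\in\{\pm1\}^n$, $M=I-D^\top\Omega D$ and $\xi=D^\top\Omega(y-Dx)$, with $\|M\|_{[4k]}\le\gamma\le1/16$. Start the iterations at $x+e\in[-1,1]^n$ with $\|e\|_0\le k$.*

*(a) Suppose $b=\#\{i:|\xi_i|>1/4\}\le k/2$. The iteration with $\psi$ has a unique fixed point $x+e^\circ$ with $\|e^\circ\|_0\le k$, and $\|e^\circ\|_0\le4b/3$. After $N$ steps, the error is within $1/n$ of $e^\circ$ and has at most $4b/3+1/n$ nonzero entries.*

*(b) Suppose $\delta\ge4\gamma$ and $b_\delta=\#\{i:-x_i\xi_i>1-\delta\}\le k/2$. After $N$ steps, the iteration with $\mathrm{sign}$ has at most $(1+8\gamma^2/\delta^2+1/n)\,b_\delta$ errors.*

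*Proof.* At $u=x+e$, the argument of the nonlinearity is $x+\xi+Me$. Let $\delta\ge4\gamma$ and $q=4\gamma^2/\delta^2\le1/4$. Any set $\mathcal J$ of at most $k$ indices with $|(Me)_i|\ge\delta$ satisfies
$$\delta^2|\mathcal J|\le\gamma^2\|e\|^2\le4\gamma^2\|e\|_0.$$
Thus $|\mathcal J|\le q\|e\|_0<k$, so there are at most $q\|e\|_0$ such indices in all.

(a) We have $\psi(x_i+v)=x_i$ for $|v|\le1/2$. Taking $\delta=1/4$, the next error $e^+$ satisfies $\|e^+\|_0\le b+\|e\|_0/4\le k$. So the iteration preserves the closed set of feasible $k$-sparse errors. On this set it is a contraction with constant $2\gamma\le1/8$, because two inputs and their outputs involve at most $4k$ coordinates. All the claims follow.

(b) Here $\|e^+\|_0\le b_\delta+q\|e\|_0\le k$. The final number of errors is an integer not exceeding $b_\delta/(1-q)+1/n$, which gives the bound. ∎

*Steps 1 and 2.* We can write
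$$D_0=\mathrm{diag}\big(\sqrt{r_j-\sigma^2/\lambda_j}\big)\frac{H_1}{\sqrt n},\qquad B-D_0=\mathrm{diag}\big(\sigma/\sqrt{\lambda_j}\big)\frac{H_2}{\sqrt n},$$
where $H_1,H_2$ are independent standard Gaussian matrices and $r_j-\sigma^2/\lambda_j\ge c$. Fix $k_0=\lfloor\varepsilon_0n\rfloor$, with $\varepsilon_0$ a constant so small that $M_0=I-D_0^\top\Omega_0D_0$ has $\|M_0\|_{[4k_0]}\le1/16$ w.o.p.

Optimality of $\hat x_t$ gives $\|D_0(\hat x_t-x_t)\|\le2\|y_t-D_0x_t\|\le C\sigma\sqrt n$ w.o.p. The vector $\hat x_t-x_t$ lies in an orthant determined by $x_t$. Since $\beta>1/2$, Gordon's inequality yields $\|\hat x_t-x_t\|^2\le C\sigma^2n\le k_0$ w.o.p. Hence $x_t^{(1)}$ has at most $k_0$ errors.

Lemmas 1(b) and 3(a) now apply to Step 2. W.o.p., every column of
$$E=[x_t^{(2)}-x_t]_{t\le T_d}$$
has at most $\varepsilon n$ nonzero entries. Sparsity alone allows $\|E\|$ to be of order $\sqrt\varepsilon\,n$. The following key lemma gains a factor of order $\sqrt n$.

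**Lemma 4.** *W.o.p., $\|E\|\le C\varepsilon^{1/5}\sqrt n$.*

*Proof.* Condition on an $X$ with $\|X\|\le C\sqrt n$. Let $Z=[z_t]$, $\omega=(H_1,H_2,Z)$ and
$$\Xi=[\xi_t]=D_0^\top\Omega_0\big(\sigma Z+(B-D_0)X\big).$$
Let $\mathcal G_t$ be the event that $\|M_0\|_{[4k_0]}\le1/16$ and at most $\varepsilon n/2$ entries of $\xi_t$ exceed $1/4$ in modulus. On $\mathcal G_t$, let $e_t^\circ$ be the fixed-point error of Lemma 3(a), and otherwise let $e_t^\circ=0$. Then $\|e_t^\circ\|_0\le\varepsilon n$ always. Put $E^\circ=[e_t^\circ]$. Since $\|E-E^\circ\|\le\sqrt{T_d}/n$ w.o.p., it suffices to bound $\|E^\circ\|$.

Let $\mathcal G$ be the event that all $\mathcal G_t$ hold and $\|H_1\|,\|H_2\|,\|Z\|\le C\sqrt n$. It holds w.o.p., because for $S=\emptyset$ the proof of Lemma 1 applies to each fixed $X$.

*One direction.* Let $P$ be a signed permutation matrix with $Px_t=x_t$. Replacing $(H_1,H_2)$ by $(H_1P^\top,H_2P^\top)$ preserves the law of $\omega$ and sends $e_t^\circ$ to $Pe_t^\circ$. So the variables $x_{it}e_{it}^\circ$, $i\le n$, are exchangeable, and
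$$\mathbb E\,e_t^\circ e_t^{\circ\top}=(a-b)I+b\,x_tx_t^\top,\qquad |b|\le a\le4\varepsilon .$$
For $\|u\|\le1$ it follows that $\mathbb E\|E^{\circ\top}u\|^2\le8\varepsilon T_d+4\varepsilon\|X^\top u\|^2\le C\varepsilon n$. By Markov's inequality, the set
$$\mathcal A_u=\mathcal G\cap\{\|E^{\circ\top}u\|\le C\sqrt{\varepsilon n}\}$$
has probability at least $1/2$ for a suitable $C$.

*Stability.* Let $\omega,\omega'\in\mathcal G$, and mark quantities at $\omega'$ with primes. Subtract the two fixed-point equations on the union of the two supports. This gives
$$\|e_t^\circ-e_t^{\circ\prime}\|\le2\|\xi_t-\xi_t'+(M_0-M_0')e_t^\circ\|+\tfrac18\|e_t^\circ-e_t^{\circ\prime}\|.$$
The norm bounds in $\mathcal G$ imply $\|\Xi-\Xi'\|_F\le C\|\omega-\omega'\|$ and $\|M_0-M_0'\|_F\le C\|\omega-\omega'\|/\sqrt n$, where $\|\omega-\omega'\|$ is the Euclidean distance. Hence
$$\|E^\circ-E^{\circ\prime}\|_F\le C\big(1+\|E^\circ\|/\sqrt n\big)\|\omega-\omega'\|. \tag{6}$$

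*All directions.* Every unit vector is the sum of two vectors in the unit ball: a sparse one with $\|u\|_0\le\sqrt\varepsilon\,n$, and a spread one with $\|u\|_\infty^2\le1/(\sqrt\varepsilon\,n)$. Choose $1/4$-nets $\mathcal N_1,\mathcal N_2$ inside these two classes, with
$$\log|\mathcal N_1|\le\sqrt\varepsilon\,n\log(9e/\sqrt\varepsilon)\le C\varepsilon^{2/5}n,\qquad|\mathcal N_2|\le9^n.$$
Then
$$\|E^\circ\|\le2\max_{u\in\mathcal N_1}\|E^{\circ\top}u\|+2\max_{u\in\mathcal N_2}\|E^{\circ\top}u\|.$$
By isoperimetry and a union bound, w.o.p. $\omega\in\mathcal G$ and each net point $u$ has some $\omega'\in\mathcal A_u$ with
$$\|\omega-\omega'\|\le C\varepsilon^{1/5}\sqrt n\quad(u\in\mathcal N_1),\qquad\|\omega-\omega'\|\le3\sqrt n\quad(u\in\mathcal N_2).$$
For $u\in\mathcal N_1$, we use $\|(E^\circ-E^{\circ\prime})^\top u\|\le\|E^\circ-E^{\circ\prime}\|_F$. For $u\in\mathcal N_2$, the columns of $E^\circ-E^{\circ\prime}$ are $2\varepsilon n$-sparse, so
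$$\|(E^\circ-E^{\circ\prime})^\top u\|\le\sqrt2\,\varepsilon^{1/4}\|E^\circ-E^{\circ\prime}\|_F.$$
Applying (6) in both cases, we obtain
$$\|E^\circ\|\le C\sqrt{\varepsilon n}+C\varepsilon^{1/5}\big(\sqrt n+\|E^\circ\|\big).$$
For small $\varepsilon$, the term in $\|E^\circ\|$ is absorbed into the left side. ∎

*The re-estimated channel.* Let $V=[\sqrt\eta I,\ X_{-t}/\sqrt n]$ and $\bar Y=[Y_0,\ (y_s)_{s\ne t}]/\sqrt n$, where $X_{-t}$ is $X$ without column $t$. Both have norm $O(1)$ w.o.p. Define $\hat V$ like $V$, with the labels $x_s^{(2)}$. Equation (2) reads
$$\sigma^2R^{-1}D_t^\circ+D_t^\circ VV^\top=\bar YV^\top,$$
and similarly for $D_t$ and $\hat V$. So $F=D_t-D_t^\circ$ satisfies
$$\sigma^2R^{-1}F+F\hat V\hat V^\top=W,\qquad W=\bar Y(\hat V-V)^\top-D_t^\circ(\hat V\hat V^\top-VV^\top).$$
The solution is $F=\int_0^\infty e^{-s\sigma^2R^{-1}}We^{-s\hat V\hat V^\top}ds$. Since $\hat V\hat V^\top\succeq\eta I$, we have $\|F\|\le\|W\|/\eta$. Lemma 4 then gives, w.o.p.,
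$$\|D_t-D_t^\circ\|\le C\varepsilon^{1/5}. \tag{7}$$

### D. Proofs of Theorems 1 and 2

*Lower bound in Theorem 1.* This part does not need $\rho\ge\rho_0$. Reveal every bit except $(i,t)$ to the receiver. The optimal test then errs whenever $L_{it}>0$. By Lemma 2, this has probability at least $(1-n^{-c})Q(\sqrt\Gamma)$.

*Upper bound in Theorem 1.* In Step 3, the vector $\xi=D_t^\top\Omega(y_t-D_tx_t)$ satisfies
$$\xi-\xi_t^\circ=\sigma(D_t-D_t^\circ)^\top\Omega z_t+\big[D_t^\top\Omega(B-D_t)-D_t^{\circ\top}\Omega(B-D_t^\circ)\big]x_t .$$
The matrices multiplying $z_t$ and $x_t$ are independent of $(x_t,z_t)$, because Steps 1 and 2 treat the slots separately. By (7), they have norm $O(\varepsilon^{1/5})$ w.o.p.

Put $\delta=\varepsilon^{1/12}$. Then $\|\xi-\xi_t^\circ\|\le C\varepsilon^{1/5}\sqrt n$ w.o.p., and Hoeffding's inequality gives
$$\mathbb P(|\xi_i-\xi_{it}^\circ|>\delta)\le2e^{-c\varepsilon^{-1/5}}+e^{-n^c}\le\varepsilon\,Q(\sqrt\Gamma). \tag{8}$$
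The last inequality uses $\varepsilon^{-1/5}\ge\rho^2$, which holds for $\rho_0\le\rho\le K\log^2n$.

By Lemma 1(b) and the bound on $\|\xi-\xi_t^\circ\|$, w.o.p. $b_\delta\le k_1/2$, where $k_1=\lceil C\varepsilon^{2/5}n\rceil$. By Lemma 1(a) and (7), w.o.p.
$$\|I-D_t^\top\Omega D_t\|_{[4k_1]}\le C\varepsilon^{1/6}.$$
The starting error is $\varepsilon n$-sparse, so Lemma 3(b) applies with $k=k_1$. Thus w.o.p. slot $t$ has at most $(1+C\varepsilon^{1/6})b_\delta$ errors. Finally, (8) and Lemma 2(b) give
$$\frac1n\mathbb E\,b_\delta\le\max_i\mathbb P(\zeta_{it}>1-2\delta)+\varepsilon Q(\sqrt\Gamma)\le(1+C\rho\delta)\,Q(\sqrt\Gamma).$$
Since $C\rho\delta\le e^{-c\rho}+n^{-c}$, Theorem 1 follows. ∎

*Proof of Theorem 2.* The case $\nu=0$ follows from Theorem 1 and Markov's inequality.

Let $0<\nu<\infty$. Then $\rho\asymp\log n$ and $\delta\le n^{-c}$. Let $U_+$ and $U_-$ count the positions with $\zeta_{it}>1+2\delta$ and $\zeta_{it}>1-2\delta$, respectively. By Lemma 2(b), the $\ell$th factorial moment of each tends to $\nu^\ell$. So both converge in law to $\mathrm{Poisson}(\nu)$.

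Since $\delta\ge n^{-1/24}$, Lemma 2(a) shows that w.o.p. $U_+>0$ implies that some $L_{it}$ is positive. Maximum-likelihood decoding of the block, which is optimal, then fails. Hence $P^*\le e^{-\nu}+o(1)$.

Let $U$ be the number of errors of the DA-BRO. The events in (8) now have probability at most $e^{-n^c}$, so $U\le(1+o(1))U_-$ w.o.p. Moreover, $\mathbb EU\to\nu$ by Theorem 1, and $\mathbb EU_-\to\nu$. Thus $\mathbb E|U-U_-|\to0$. This proves the Poisson limit and $P^*\to e^{-\nu}$.

Let $\nu=\infty$ and fix $\nu'\in(0,\infty)$. By continuity, we can raise $\rho$ until $nT_dQ(\sqrt\Gamma)=\nu'$. This cannot lower $P^*$, since the receiver may add noise. Hence $\limsup P^*\le e^{-\nu'}$ for every $\nu'$. ∎

### E. Proof of Theorem 3

Fix $\alpha$ and let $g=g(\eta)$. From (3) we have $|g'(\lambda)|\le\lambda^{-2}$, so $g_j=g+O(1/\rho)$. Also $\rho_d=\tau\rho/(\tau_d+\eta)$ and $\eta=1/g-\tau_d/(1+g)$. Therefore
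$$\Gamma=\frac{\theta\tau\rho}{J(\alpha)}+O(1),\qquad J(\alpha)=(\tau_d+\eta)(1+g)=1+\frac1g+\tau_dg. \tag{9}$$
As $\alpha$ increases over $(0,1)$, $g$ increases over $(0,g_{\max})$. Here $g_{\max}=1/(\tau_d-1)$ if $\tau_d>1$, and $g_{\max}=\infty$ otherwise.

The last expression in (9) is strictly convex in $g$, with its minimum at $g=\tau_d^{-1/2}$. This point lies below $g_{\max}$ exactly when $\tau_d-1<\sqrt{\tau_d}$, that is, when $\tau_d<\varphi^2$. In that case the minimum is $1+2\sqrt{\tau_d}$, attained at $\alpha=\tau_d(1+g)/J=\alpha_*$. Otherwise $J$ decreases to $\tau_d^2/(\tau_d-1)$ as $\alpha\uparrow1$. In both cases $1/J$ extends continuously to $[0,1]$, with unique maximizer $\alpha_*$ and maximum $1/J_*$.

Theorems 1 and 2, applied with a fixed $\alpha$ near $\alpha_*$, give achievability in (a) and (b).

For the converses, take any allocations and pass to a subsequence with $\alpha_n\to a\in[0,1]$. For $h>0$, consider the system with data energy $(a+h)\rho T$ and pilot energy $(1-a+h)\rho T$. For large $n$, it can simulate the given system by adding noise. Its power is $(1+2h)\rho$ and its allocation is the fixed number $a_h=(a+h)/(1+2h)\in(0,1)$. By (9), its effective SNR is
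$$(1+2h)\frac{\theta\tau\rho}{J(a_h)}+O(1).$$
Apply Theorem 1 and let $h\downarrow0$. This gives
$$\limsup\frac{-2\log\mathrm{BER}^*}{\theta\tau\rho}\le\frac1{J(a)},$$
which proves (a). If $\rho\le(1-v)\rho_*$ and $h$ is small, this effective SNR is at most $(4-v)\log n$ for large $n$. Theorem 2 with $\nu=\infty$ then proves (b). ∎

For Remark 3, repeat the proof of (a) with $g=1/\eta$. The function $(\tau_d+\eta)(1+1/\eta)$ has minimum $(1+\sqrt{\tau_d})^2$ at $\eta=\sqrt{\tau_d}$.

## VI. Conclusion

The usual high-SNR allocation reflects the restriction to pilot-only decoding. Without that restriction the pilots need a smaller share of the energy, and the share vanishes once $T_d\ge\varphi^2n$. Box-relaxation with interference cancellation and one round of re-estimation attains the optimal BER at high SNR, including its leading constant, and the optimal block success probability.

Our upper bound requires $\rho\ge\rho_0$, and we have not estimated $\rho_0$. The optimal BER at low SNR remains open, as does the rate at which the optimal pilot share vanishes for long blocks.

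## Appendix

**Lemma 5.** *Let $\lambda\ge\eta$ and $G=(n\lambda I+\sum_{s\in S}x_sx_s^\top)^{-1}$. Put $g=1/\lambda$ if $S=\emptyset$, and $g=g(\lambda)$ if $S$ omits a bounded number of slots. For each fixed unit vector $u$,*
$$\mathbb P(|n\,u^\top Gu-g|>Cv)\le2e^{-cnv^2}\qquad(n^{-1/2}\le v\le1).$$
*Moreover, for $s,t\notin S$ and all $i$, w.o.p.*
$$x_s^\top Gx_t=g\,\mathbb 1_{\{s=t\}}+O(n^{-0.4}),\qquad(Gx_t)_i=O(n^{-0.9}).$$

*Proof.* The first claim is trivial for $S=\emptyset$. Otherwise, let $G_{-s}$ omit slot $s$, and put $q_s=x_s^\top G_{-s}x_s$ and $\bar g=\mathbb E\,\mathrm{tr}\,G$.

We have $\|G_{-s}\|\le1/(\eta n)$ and $|\mathrm{tr}\,G-\mathrm{tr}\,G_{-s}|\le1/(\eta n)$. The Efron–Stein inequality gives $\mathrm{Var}(\mathrm{tr}\,G)=O(1/n)$. Given $G_{-s}$, the variable $q_s$ has mean $\mathrm{tr}\,G_{-s}$ and variance at most $2\|G_{-s}\|_F^2=O(1/n)$. Thus $\mathbb E|q_s-\bar g|=O(n^{-1/2})$. Taking expectations in
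$$n=n\lambda\,\mathrm{tr}\,G+\sum_{s\in S}\frac{q_s}{1+q_s}$$
shows that $\bar g$ solves (3) up to $O(n^{-1/2})$. The left side of (3) has slope at least $\eta$, so $\bar g=g+O(n^{-1/2})$. Invariance under signed permutations gives $\mathbb EG=(\bar g/n)I$.

Next, $|n\,u^\top(G-G_{-s})u|\le n(u^\top G_{-s}x_s)^2$. Given the other columns, the right side has sub-exponential norm $O(1/n)$. Revealing the columns one at a time therefore writes $n\,u^\top Gu-\bar g$ as a sum of $O(n)$ martingale differences with conditional sub-exponential norms $O(1/n)$. Bernstein's inequality proves the first claim.

Averaging over coordinate vectors gives $\mathrm{tr}\,G=g+O(n^{-0.4})$ w.o.p. The remaining claims follow from the Hanson–Wright and Hoeffding inequalities, since $x_s,x_t$ are independent of $G$, $\|G\|=O(1/n)$ and $\|G\|_F^2=O(1/n)$. ∎

## References

[1] A. M. Alrashdi, "Large system analysis of box-relaxation in correlated massive MIMO systems under imperfect CSI (extended version)," arXiv:2010.01684.

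[2] B. Hassibi and B. M. Hochwald, "How much training is needed in multiple-antenna wireless links?" *IEEE Trans. Inf. Theory*, 2003.

[3] C. Thrampoulidis, W. Xu, and B. Hassibi, "Symbol error rate performance of box-relaxation decoders in massive MIMO," *IEEE Trans. Signal Process.*, 2018.

[4] H. Hu and Y. M. Lu, "The limiting Poisson law of massive MIMO detection with box relaxation," arXiv:2006.08416.

[5] D. Papailiopoulos, "Polynomial-time MIMO detection at the maximum-likelihood threshold," arXiv:2609.19405.

[6] J. Ma and L. Ping, "Data-aided channel estimation in large antenna systems," *IEEE Trans. Signal Process.*, 2014.

[7] N. Jindal, A. Lozano, and T. L. Marzetta, "What is the value of joint processing of pilots and data in block-fading channels?" arXiv:0905.0838.

[8] J. Evans and D. N. C. Tse, "Large system performance of linear multiuser receivers in multipath fading channels," *IEEE Trans. Inf. Theory*, 2000.

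[9] K. Takeuchi, M. Vehkaperä, T. Tanaka, and R. R. Müller, "Large-system analysis of joint channel and data estimation for MIMO DS-CDMA systems," arXiv:1002.4470.

[10] C.-K. Wen, Y. Wu, K.-K. Wong, R. Schober, and P. Ting, "Performance limits of massive MIMO systems based on Bayes-optimal inference," arXiv:1410.1382.

[11] C.-K. Wen, C.-J. Wang, S. Jin, K.-K. Wong, and P. Ting, "Bayes-optimal joint channel-and-data estimation for massive MIMO with low-precision ADCs," arXiv:1507.07766.

[12] A. Maillard, F. Krzakala, M. Mézard, and L. Zdeborová, "Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising," *J. Stat. Mech.*, 2022.

[13] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Ann. Statist.*, 2022.

[14] "The price of learning a high-dimensional template for exact group-label recovery in the critical window," arXiv:2612.42832.

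[15] M. K. Varanasi and B. Aazhang, "Multistage detection in asynchronous code-division multiple-access communications," *IEEE Trans. Commun.*, 1990.

[16] C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou, "Achieving optimal misclassification proportion in stochastic block models," *J. Mach. Learn. Res.*, 2017.

[17] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, 2008.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.
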